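# Reusing Samples in Stochastic Submodular Optimization for Sensor Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We address the selection of $K$ out of $L$ sensors to maximize a monotone submodular function that is available only as an expected value, and we ask how many Monte Carlo samples are needed. Our only assumption on the noise is a known bound $\sigma^2$ on the variance of the change caused by exchanging one sensor for another. With $m:=K^2\sigma^2/\epsilon^2$, we give an efficient algorithm that attains $(1-(1-1/K)^K)(\mathrm{OPT}-\epsilon)$ with probability $1-\delta$ from $O(m\log(5L/(K\delta)))+\tilde O(1+(Km)^{1/3})$ samples. The first term is necessary for every algorithm when $L\geqslant256K$, $m\geqslant100$ and $\delta\leqslant1/2$, and it dominates once $m$ exceeds $\sqrt K$ by a polylogarithmic factor. We also show that the greedy algorithm applied to an empirical mean can require order $Km$ samples, which refutes the bound stated for it by Hespanha and Garagić.**

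## I. Introduction

Sensor selection asks for a small set of measurements that is as informative as possible. The criterion is often submodular, so that a greedy algorithm comes within a factor $1-1/e$ of the optimum [13]. Typically, however, the criterion is an expected value that must be estimated from simulated or recorded scenarios, and the estimate need not be submodular.

Hespanha and Garagić [8] encountered this difficulty in binary detection. They proposed running the greedy algorithm on the empirical mean of one fixed set of samples. Their main theorem states that, for an offset $\epsilon$, it suffices to take about $K^2\sigma^2/\epsilon^2+K\Delta/\epsilon$ samples, times a logarithm. Here $\sigma^2$ and $\Delta$ bound the variance and the magnitude of the noise in comparing two candidate sensors. An attractive feature of this bound is that it depends only on the noise, and not on the size of the criterion.

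The proof in [8] overlooks that the sensors already selected depend on the samples. We show that the statement itself fails: the algorithm can need order $K^3\sigma^2/\epsilon^2$ samples (see Section IV).

Our main result is that a different algorithm achieves the rate $K^2\sigma^2/\epsilon^2$, with no bound on $\Delta$, at the price of an additive term of order $1+K(\sigma/\epsilon)^{2/3}$ up to logarithms (see Section III). For $\epsilon$ below $K^{3/4}\sigma$ by a polylogarithmic factor, the additive term is negligible. In that range the result gains a factor $K$ over the greedy algorithm and, under the mild conditions of Proposition 1, is optimal up to a constant. The number of samples can also be much smaller than the number of selections: for $\epsilon=K\sigma$ it is $\tilde O(K^{1/3})$.

The algorithm makes several randomized greedy passes. All passes are guided by the same *pilot* samples, and after each pass one new sample corrects the scores used in later passes. Because of these corrections, each selection can depend very weakly on the pilot, and this prevents overfitting. Section V applies the result to binary detection.

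### A. Related Work

The analysis in [8] can be repaired by a union bound over all sets of size at most $K$, or by drawing new samples at each step. Either repair multiplies the number of samples by about $K$. Sadeh, Cohen and Kaplan [16] run the greedy algorithm on a median-of-means estimate, which needs only variance bounds. In the present model, making such an estimate accurate on all sets costs the same factor. General results on adaptive data analysis [1, 3, 5] reduce the factor to about $\sqrt K$, which leaves order $K^{5/2}$ for fixed noise and $\epsilon$.

Online algorithms [6, 14, 19] and stochastic continuous methods [7, 9, 12] can also be run on samples. Their guarantees involve the range of the function values or the magnitude of the gradients, which do not shrink with $\sigma$. In the noisy-oracle model [18, 20], every evaluation consumes a new sample, whereas here, as in [8], a sample may be evaluated on many sets. We are not aware of an earlier valid bound with leading term $K^2\sigma^2/\epsilon^2$ that depends only on the noise variance.

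Several of our ingredients are known. Keeping one exponential-weights learner for each greedy step is due to Streeter and Golovin [19]. Guiding a learner by a prediction is the optimistic method of [15], which [17] applies to a subclass of submodular functions. Randomized greedy selection is used for privacy in [11]. Our control of overfitting draws on the moment argument of [3], on composition of Rényi divergences [2], and on the stability of robust estimators [4, 5]. The new step is to combine these so that the reused samples need only be accurate to $O(\sigma)$, rather than to $\epsilon/K$.

## II. Problem Formulation

Let $\mathcal L:=\{1,\dots,L\}$ and $1\leqslant K\leqslant L$. Consider a monotone submodular function $f:2^{\mathcal L}\to\mathbb R$ with $f(\varnothing)=0$, of the form
$$f(X)=\mathrm E[F(X,z)].$$
No structure is imposed on $F(\cdot,z)$. An algorithm receives $M$ independent samples of $z$ and may evaluate $F$ at these samples. For $|X|<K$ and $x_1,x_2\notin X$, let
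$$G(X,x_1,x_2,z):=F(X\cup\{x_1\},z)-F(X\cup\{x_2\},z).$$
We assume throughout that a constant $\sigma>0$ is known for which
$$\mathrm{Var}[G(X,x_1,x_2,z)]\leqslant\sigma^2\quad\text{for all such }X,x_1,x_2. \tag{1}$$
Only where stated do we also assume that, almost surely,
$$|G(X,x_1,x_2,z)-\mathrm E[G(X,x_1,x_2,z)]|\leqslant\Delta\quad\text{for all such }X,x_1,x_2. \tag{2}$$

Let $X^*$ maximize $f$ among the sets with $K$ elements, and let $f^*:=f(X^*)$. Given $\epsilon>0$ and $\delta\in(0,1)$, we seek a set $\hat X$ with at most $K$ elements such that
$$\mathrm P\big(f(\hat X)\geqslant\alpha(f^*-\epsilon)\big)\geqslant1-\delta,\qquad \alpha:=1-(1-1/K)^K>0.632. \tag{3}$$
Logarithms are natural, $O(\cdot)$ hides absolute constants, and we write
$$m:=\frac{K^2\sigma^2}{\epsilon^2},\qquad \lambda:=\log\frac{5L}{K\delta},\qquad \Lambda:=\log\frac{5L}{\delta}.$$

*Algorithm 1 (Empirical greedy [8]):* Starting from $X=\varnothing$, repeat $K$ times: add to $X$ an element $x\notin X$ that maximizes $\frac1M\sum_{j=1}^MF(X\cup\{x\},z_j)$. □

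Theorem 3 of [8] states that, under (1) and (2), Algorithm 1 satisfies (3) whenever
$$M\geqslant2\Big(m+\frac{K\Delta}{3\epsilon}\Big)\log\frac{KL}{\delta}. \tag{4}$$

## III. Stochastic Submodular Optimization

For $|X|<K$, let $x^\circ(X)$ be the smallest element of $\mathcal L\setminus X$. For $i\in\mathcal L$, define $X\oplus i:=X\cup\{i\}$ if $i\notin X$, and $X\oplus i:=X\cup\{x^\circ(X)\}$ otherwise. Let
$$Y(X,i,z):=F(X\oplus i,z)-F(X\cup\{x^\circ(X)\},z),\qquad y(X,i):=\mathrm E[Y(X,i,z)].$$
By (1), each $Y(X,i,z)$ has variance at most $\sigma^2$.

*Algorithm 2 (Guided greedy passes):* Given integers $N,T\geqslant1$, set $\eta:=12K\lambda/(\epsilon T)$.

1) Draw pilot samples $z'_1,\dots,z'_N$. Define $H(X,i)$ as the average of the values $Y(X,i,z'_j)$ that remain after discarding the $\lfloor N/4\rfloor$ smallest and the $\lfloor N/4\rfloor$ largest. It is computed only when needed.
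2) Initialize $s_k(i)=0$ for all $k\in\{1,\dots,K\}$ and $i\in\mathcal L$.
3) For each $t\in\{1,\dots,T\}$:

   a) Set $X_{t,0}=\varnothing$. For $k=1,\dots,K$, draw $x_{t,k}=i$ with probability proportional to
   $$\exp\big(\eta\,[s_k(i)+H(X_{t,k-1},i)]\big),$$
   and set $X_{t,k}=X_{t,k-1}\oplus x_{t,k}$.

   b) Draw a new sample $z_t$. For all $k$ and $i$, let $\hat Y_{t,k}(i)$ be the projection of $Y(X_{t,k-1},i,z_t)$ onto the interval with center $H(X_{t,k-1},i)$ and radius $1/(2\eta)$. Add $\hat Y_{t,k}(i)$ to $s_k(i)$.
4) Return one of $X_{1,K},\dots,X_{T,K}$, chosen by the procedure of Lemma 3 below. □

*Theorem 1 (Sample complexity):* Assume that $f$ is monotone and submodular with $f(\varnothing)=0$.

(i) Under (1) alone, $N$ and $T$ can be chosen so that Algorithm 2 satisfies (3) using
$$M=O\big(m\lambda+(Km)^{1/3}\Lambda^{5/3}+\Lambda\big) \tag{5}$$
samples in total.

(ii) If (2) holds for a known $\Delta>0$, they can also be chosen so that Algorithm 2 satisfies (3) using
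$$M=O\big((1+K^2\Delta^2/\epsilon^2)\lambda\big) \tag{6}$$
samples in total.

In both cases the algorithm makes $O(KLM^2)$ evaluations of $F$, on sets with at most $K$ elements, and its number of arithmetic operations is polynomial in $L$ and $M$. □

*Remark 1 (Comparison):* If $m\geqslant\sqrt K\Lambda^{5/2}$, then (5) is $O(m\lambda)$. Compared with (4), the term in $\Delta$ has disappeared and $\log(KL/\delta)$ has become $\log(5L/(K\delta))$. Up to a constant, Theorem 1 is also no worse than (4) if $m\geqslant1$ and either $\Delta=O(\sigma)$ or $K\Delta/\epsilon\geqslant(Km)^{1/3}\Lambda^{2/3}$. Outside these cases it can exceed (4). Since (4) is false for Algorithm 1 (Theorem 2), we do not know whether any efficient algorithm attains it there. We do not attempt to optimize the number of evaluations. □

### A. Proof of Theorem 1

In what follows, $\kappa\geqslant\sigma$ is a bound on the error of $H$, and $T$ is required to satisfy
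$$T\geqslant576\,\lambda\max\{K\kappa/\epsilon,\;K^2\kappa^2/\epsilon^2\}. \tag{7}$$
From (7) and the definition of $\eta$,
$$\eta\kappa\leqslant\frac14,\qquad T\eta^2\kappa^2\leqslant\frac\lambda4,\qquad 12K\eta\kappa^2\leqslant\frac\epsilon4,\qquad\frac{3K\lambda}{\eta T}=\frac\epsilon4. \tag{8}$$

The first lemma shows that the passes succeed on average whenever $H$ is roughly accurate.

*Lemma 1:* Run steps 2 and 3 with any fixed function $H$ such that $|H(X,i)-y(X,i)|\leqslant\kappa$ for all $X,i$. If (7) holds, then with probability at least $1-\delta/5$,
$$\frac1T\sum_{t=1}^Tf(X_{t,K})\geqslant\alpha(f^*-\epsilon/2). \tag{9}$$
□

*Proof of Lemma 1.* Fix $k$ and omit it from the notation. Write $H_t$, $y_t$, $Y_t$ for the vectors $H(X_{t,k-1},\cdot)$, $y(X_{t,k-1},\cdot)$, $Y(X_{t,k-1},\cdot,z_t)$. Functions of vectors are taken entrywise. Let $q_t$ be the probability vector proportional to $e^{\eta s_k}$ at the start of pass $t$. Then $x_t$ has distribution $p_t\propto q_te^{\eta H_t}$. Let $u$ be the uniform distribution on $X^*$, and define
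$$h_t:=\eta(H_t-y_t),\qquad\xi_t:=\eta(\hat Y_t-y_t).$$
We write $\mathrm E_t$ for the expectation given the earlier passes and $X_{t,k-1}$. Under this conditioning, $x_t$ and $z_t$ are independent.

Since $\eta\kappa\leqslant1/4$, the interval in step 3b contains all points within $1/(4\eta)$ of $y_t(i)$. Therefore, entrywise,
$$|\xi_t|\leqslant\tfrac34,\qquad|\hat Y_t-y_t|\leqslant|Y_t-y_t|,\qquad|\hat Y_t-Y_t|\leqslant4\eta(Y_t-y_t)^2.$$
This gives $|\mathrm E_t\xi_t(i)|\leqslant4\eta^2\sigma^2$ and $\mathrm E_t\xi_t(i)^2\leqslant\eta^2\sigma^2$. Using $e^v\leqslant1+v+v^2$ for $|v|\leqslant1$, we obtain
$$\mathrm E_t\,e^{\pm\xi_t(i)}\leqslant e^{5\eta^2\kappa^2}. \tag{10}$$

Now define
$$a_t:=\log\langle q_t,e^{\eta H_t}\rangle-\eta H_t(x_t),\qquad b_t:=h_t(x_t)+\log\langle p_t,e^{\xi_t-h_t}\rangle,\qquad c_t:=-\langle u,\xi_t\rangle,$$
so that $a_t+b_t=\log\langle q_t,e^{\eta\hat Y_t}\rangle-\eta y_t(x_t)$. Telescoping and Jensen's inequality give
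$$\sum_t\log\langle q_t,e^{\eta\hat Y_t}\rangle=\log\Big(\frac1L\sum_ie^{\eta\sum_t\hat Y_t(i)}\Big)\geqslant\log\frac KL+\eta\sum_t\langle u,\hat Y_t\rangle.$$
Consequently,
$$\eta\sum_t\big(\langle u,y_t\rangle-y_t(x_t)\big)\leqslant\log\frac LK+\sum_t(a_t+b_t+c_t). \tag{11}$$

The definition of $p_t$ gives $\mathrm E_te^{a_t}=1$. By (10) and Jensen's inequality, $\mathrm E_te^{c_t}\leqslant e^{5\eta^2\kappa^2}$. By (10) and independence,
$$\mathrm E_te^{b_t}\leqslant\langle p_t,e^{h_t}\rangle\langle p_t,e^{-h_t}\rangle\, e^{5\eta^2\kappa^2}\leqslant\cosh(2\eta\kappa)\,e^{5\eta^2\kappa^2}\leqslant e^{7\eta^2\kappa^2}.$$
Here we used that the product of the two inner products is the mean of $\cosh(h_t(i)-h_t(i'))$ for independent $i,i'\sim p_t$.

Let $R_k$ be the left-hand side of (11) minus $\log(L/K)+12T\eta^2\kappa^2$. Iterated conditioning, applied to each of the three sums in (11), and Hölder's inequality show that $\mathrm E\,e^{R_k/3}\leqslant1$. The weights $\omega_k:=(1-1/K)^{K-k}/(K\alpha)$ sum to one, so convexity gives $\mathrm E\exp(\sum_k\omega_kR_k/3)\leqslant1$. With probability at least $1-\delta/5$, therefore,
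$$\sum_k\omega_kR_k\leqslant3\log(5/\delta). \tag{12}$$

Finally, monotonicity and submodularity imply, for every $t$ and $k$, that
$$\langle u,y_t\rangle-y_t(x_t)=\frac1K\sum_{i\in X^*}f(X_{t,k-1}\oplus i)-f(X_{t,k})\geqslant\frac{f^*}K+\Big(1-\frac1K\Big)f(X_{t,k-1})-f(X_{t,k}).$$
Multiplied by $\omega_k$ and summed over $k$, the right-hand side telescopes to $(\alpha f^*-f(X_{t,K}))/(K\alpha)$. Hence (12) yields
$$\alpha f^*-\frac1T\sum_tf(X_{t,K})\leqslant K\alpha\Big(12\eta\kappa^2+\frac{3\lambda}{\eta T}\Big),$$
and (9) follows from (8). ∎

Under (1) alone, a small pilot need not be accurate on all sets. The next lemma shows that it is nevertheless accurate on the sets that the algorithm visits.

*Lemma 2:* Let $\kappa=64\sigma$, let $T$ satisfy (7), and let $r:=\lceil\log(5TKL/\delta)\rceil$. If $N$ is a multiple of 4 with
$$N\geqslant8r\big(1+\eta\kappa\sqrt{rTK}\big), \tag{13}$$
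then the sets produced by Algorithm 2 satisfy (9) with probability at least $1-3\delta/5$. □

*Proof of Lemma 2.* Define $H^\circ(X,i)$ like $H(X,i)$, but after projecting each pilot value onto $[y(X,i)-\kappa,\,y(X,i)+\kappa]$. The *ideal run* is the execution of steps 2 and 3 with $H^\circ$ in place of $H$. Since $|H^\circ-y|\leqslant\kappa$ always, Lemma 1 applies to the ideal run conditionally on the pilot. It remains to couple the ideal and actual runs so that they coincide with probability at least $1-2\delta/5$.

*Outliers among the new samples.* In the ideal run, call pass $t$ an *outlier for $(k,i)$* if
$$|Y(X_{t,k-1},i,z_t)-y(X_{t,k-1},i)|>1/(4\eta).$$
Given the earlier passes, this has probability at most $16\eta^2\sigma^2$, and $16T\eta^2\sigma^2\leqslant\lambda/1024$ by (8). The number $V$ of outliers for $(k,i)$ thus satisfies $\mathrm E\,e^V\leqslant e^{(e-1)\lambda/1024}\leqslant e^r$, so $\mathrm P(V\geqslant2r)\leqslant e^{-r}$. Stop the ideal run after the first pass in which some pair $(k,i)$ accumulates $2r$ outliers. By a union bound, this happens with probability at most $KLe^{-r}\leqslant\delta/5$.

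*Dependence on the pilot.* The *transcript* consists of all the $x_{t,k}$ and $z_t$ in the stopped run. It determines the outliers and the stopping time, without reference to the pilot. Let $\mathrm P_S$ denote its law when the pilot is $S$.

Suppose that $S$ and $S'$ differ in at most $r$ entries. Sorting does not increase $\ell_1$ distances, so the corresponding functions $H^\circ$ differ by at most
$$\gamma:=\frac{2\kappa r}{N/2}=\frac{4\kappa r}N.$$
Fix a transcript. In a pass that is not an outlier for $(k,i)$, the projection in step 3b is inactive under both pilots, and $s_k(i)$ receives the same increment. In an outlier pass, the increments differ by at most $\gamma$. At most $2r-1$ outliers for $(k,i)$ precede any draw, so the exponents in step 3a differ by at most
$$d:=2r\eta\gamma=8\eta\kappa r^2/N.$$

The two distributions of a draw are thus related by $p=p'e^v/\langle p',e^v\rangle$ with $|v|\leqslant d$. By Hoeffding's lemma and Jensen's inequality,
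$$\sum_i\frac{p(i)^2}{p'(i)}=\frac{\langle p',e^{2v}\rangle}{\langle p',e^v\rangle^2}\leqslant e^{2d^2}.$$
There are at most $TK$ draws, and each $z_t$ has the same law under both pilots. By iterated conditioning, the second moment of $d\mathrm P_S/d\mathrm P_{S'}$ under $\mathrm P_{S'}$ is at most $e^{2d^2TK}$. By (13), this is at most $e^{2r}$. The Cauchy–Schwarz inequality then gives, for every set $\mathcal E$ of transcripts,
$$\mathrm P_S(\mathcal E)\leqslant e^r\,\mathrm P_{S'}(\mathcal E)^{1/2}. \tag{14}$$

*No overfitting.* Fix $(t,k,i)$. Say that the pilot sample $z'_j$ *deviates* if the stopped run reaches pass $t$ and
$$|Y(X_{t,k-1},i,z'_j)-y(X_{t,k-1},i)|>\kappa.$$
Fix a set $J$ of $r$ pilot indices, and obtain $S'$ from $S$ by replacing these entries with independent copies. A transcript generated from $S'$ is independent of the original samples $(z'_j)_{j\in J}$. For such a transcript, Chebyshev's inequality shows that they all deviate with probability at most $64^{-2r}$. Apply (14) conditionally on $S,S'$ and average, using the concavity of the square root. We conclude that, for the transcript generated from $S$, all samples indexed by $J$ deviate with probability at most $(e/64)^r$.

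If more than $N/4$ samples deviate, then at least $\binom{N/4}r$ sets $J$ have this property. Since $N\geqslant8r$, Markov's inequality bounds the probability of this event by
$$\frac{\binom Nr}{\binom{N/4}r}\Big(\frac e{64}\Big)^r\leqslant\Big(\frac e8\Big)^r\leqslant e^{-r}.$$
The union over all $(t,k,i)$ has probability at most $TKLe^{-r}\leqslant\delta/5$.

*Coupling.* When at most $N/4$ samples deviate, all the values retained in step 1 lie within $\kappa$ of $y(X_{t,k-1},i)$. In that case $H=H^\circ$ at $(X_{t,k-1},i)$. Drive the two runs with the same samples and the same random numbers. Outside the two exceptional events above, induction on the draws shows that they coincide. ∎

The last lemma selects one of the passes without paying a factor $\log T$ in the number of samples.

*Lemma 3:* Given a list of $T$ sets of size $K$ with average value $\bar f$, one can use $O((1+m)\log(5/\delta))$ new samples to select a member $\hat X$ such that $f(\hat X)\geqslant\bar f-\epsilon/4$ with probability at least $1-2\delta/5$. □

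*Proof of Lemma 3.* Let $\epsilon':=\epsilon/16$, $\ell:=\lceil\log(5/\delta)\rceil+3$ and $b:=\lceil2^{16}m\rceil$. Fix a member $X^\circ$ of the list. For every member $X$, the variable $F(X,z)-F(X^\circ,z)$ is a sum of at most $K$ terms of the form $G$, so its variance is at most $K^2\sigma^2$. Estimate its mean by the median $U(X)$ of $\ell$ averages over disjoint blocks of $b$ samples.

For each level $j\in\{0,\dots,\lceil\log_2T\rceil\}$, draw $2^{j+1}\ell$ members uniformly with replacement and give them the margin $\epsilon_j:=2^{j/2}\epsilon'$. Return a drawn member that maximizes $U(X)$ minus its margin.

A block average errs by more than $\epsilon_j$ with probability at most $2^{-j}/256$. The median therefore does so with probability at most $2^\ell(2^{-j}/256)^{\ell/2}\leqslant8^{-\ell}4^{-j}$. Summing over all draws gives at most $4\ell\,8^{-\ell}\leqslant e^{-\ell}\leqslant\delta/5$. Outside this event,
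$$f(\hat X)\geqslant f(X)-2\epsilon_j\quad\text{for every }X\text{ drawn at level }j. \tag{15}$$

For $j\geqslant0$, put $\theta_j:=\bar f-4\epsilon'+2\epsilon_j$. For some $j$, a fraction at least $2^{-j-1}$ of the list has value at least $\theta_j$. Otherwise we would have
$$\bar f\leqslant\theta_0+\sum_{j\geqslant0}(\theta_{j+1}-\theta_j)2^{-j-1}=\bar f-2\epsilon'+\sqrt2\epsilon'<\bar f.$$
We may take $j\leqslant\lceil\log_2T\rceil$, because a positive fraction is at least $1/T$ and $\theta_j$ is increasing. Level $j$ misses all these members with probability at most $e^{-\ell}\leqslant\delta/5$. If it does not, (15) gives $f(\hat X)\geqslant\bar f-4\epsilon'$. ∎

*Proof of Theorem 1.* For (i), take $\kappa=64\sigma$ and
$$T=\big\lceil576\cdot64^2\big(m\lambda+(Km)^{1/3}\Lambda^{5/3}\big)\big\rceil.$$
Condition (7) holds because $1\leqslant\lambda\leqslant\Lambda$ and $\sqrt m\leqslant\max\{m,(Km)^{1/3}\}$. Let $N$ be the smallest multiple of 4 that satisfies (13). By Lemmas 2 and 3, with probability at least $1-\delta$,
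$$f(\hat X)\geqslant\alpha(f^*-\epsilon/2)-\epsilon/4\geqslant\alpha(f^*-\epsilon).$$

The samples used in steps 3 and 4 are within the bound (5). For the pilot, $\eta\kappa\sqrt{TK}=768\lambda\sqrt{Km/T}$, and hence
$$N=O\big(r+(Km)^{1/3}\Lambda^{1/6}r^{3/2}\big),\qquad r=O(\Lambda+\log(1+m)).$$
If $\log m\leqslant3\Lambda$, then $r=O(\Lambda)$ and $N$ is within (5). Otherwise $K\leqslant e^\Lambda\leqslant m^{1/3}$ and $r=O(\log m)$, so $N=O(m^{4/9}\log^{5/3}m)=O(m)$.

For (ii), note that (1) holds with $\sigma=\Delta$. Take $\kappa=\Delta$, $N=1$, and the smallest $T$ that satisfies (7). By (2), $|H-y|\leqslant\kappa$ everywhere, almost surely. Lemma 1, applied conditionally on the pilot, and Lemma 3 give (3) with the sample count (6).

In both cases, step 3 makes $O(TKLN)$ evaluations and step 4 makes $O(TM)$. ∎

## IV. Lower Bounds

We first show that Algorithm 1 cannot be used in Theorem 1. In the example below, its early selections record information about the samples, and its later selections are misled by that information.

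*Theorem 2 (Empirical greedy):* Let $n\geqslant25$, $K=10n$, $L=15n$ and $\sigma,\epsilon>0$. There is an instance with modular monotone $f$ that satisfies (1), and (2) with $\Delta=\sigma\sqrt K$, such that for every
$$M<Km/324000$$
the output of Algorithm 1 has $f(\hat X)<\alpha(f^*-\epsilon)$ with probability at least $1-12/n$. □

For $\epsilon=K\sigma$ and $\delta=1/2$, the right-hand side of (4) is $O(\sqrt K\log K)$, whereas Theorem 2 requires $\Omega(K)$ samples. Theorem 3 of [8] is therefore false for large $K$. The example satisfies (1) and (2) even if $x_1,x_2$ are allowed to belong to $X$.

*Proof of Theorem 2.* By the Gilbert–Varshamov bound [10], a binary linear code of length $5n$, dimension $n$ and minimum distance at least $n$ exists if $\sum_{i\leqslant n-2}\binom{5n-1}i<2^{4n}$. This holds because the sum is at most $(5\cdot(5/4)^4)^n<16^n$. After permuting coordinates, we obtain words $w(c)\in\{-1,1\}^{5n}$, indexed by $c\in\{-1,1\}^n$, such that $w(c)$ begins with $c$ and any two words differ in at least $n$ positions.

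*The instance.* The ground set is the disjoint union of $\mathcal A:=\{1,\dots,5n\}\times\{-1,1\}$ and a set $\mathcal B$ with $5n$ elements. Define
$$\mathcal A_c:=\{(j,w_j(c)):1\leqslant j\leqslant5n\},\qquad\beta_c(X):=\max\Big\{0,\;1-\frac{|(X\cap\mathcal A)\,\triangle\,\mathcal A_c|}n\Big\}.$$
Distinct sets $\mathcal A_c$ have symmetric difference at least $2n$. Hence, for any $X$ and $x$, at most one $c$ has $\beta_c(X)+\beta_c(X\cup\{x\})>0$.

Let $z$ be uniform on $[-1,1]^n$. A *prefix of length $j\geqslant1$* consists of the first $j$ elements of some $\mathcal A_c$. For such a set $X$, let $\psi(X,z):=c_jz_j$ if $j\leqslant n$, and $\psi(X,z):=c_1z_1$ if $j>n$. For all other sets, let $\psi(X,z):=0$. With $\mu:=5\epsilon/K$, define
$$F(X,z):=\mu|X\cap\mathcal A|+\frac\sigma6|X\cap\mathcal B|\sum_c\beta_c(X)\frac{\langle c,z\rangle}{\sqrt n}+\frac\sigma{100}\psi(X,z).$$
Then $f(X)=\mu|X\cap\mathcal A|$ and $f^*=5\epsilon$.

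Adding one element changes the middle term by $\langle c,z\rangle/\sqrt n$, for a single $c$, times a coefficient of magnitude at most $5\sigma/6$. Thus $G$ has standard deviation at most $(10/6+2/100)\sigma/\sqrt3<\sigma$. It deviates from its mean by at most $(10/6)\sigma\sqrt n+\sigma/50\leqslant\sigma\sqrt K$.

*The samples.* Let $\bar z$ be the sample mean, whose entries are almost surely nonzero. From now on $c$ denotes its sign vector, and
$$W:=\frac\sigma6\frac{\langle c,\bar z\rangle}{\sqrt n}=\frac{\sigma}{6\sqrt n}\sum_j|\bar z_j|.$$
We have $\mathrm E\bar z_j^2=1/(3M)$ and $\mathrm E\bar z_j^4\leqslant1/(3M^2)$, so Hölder's inequality gives $\mathrm E|\bar z_j|\geqslant1/(3\sqrt M)$. By Chebyshev's inequality, $W\geqslant\sigma\sqrt n/(36\sqrt M)$ with probability at least $1-12/n$. On this event, the bound on $M$ implies $W>\mu$.

*The greedy path.* We claim that on this event no element of $\mathcal A\setminus\mathcal A_c$ is ever selected. By induction, the current set $X$ is in one of the following three states.

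- $X$ is empty or a proper prefix of $\mathcal A_c$. Because of $\psi$, the next element of $\mathcal A_c$ is strictly better than every other element of $\mathcal A$. An element of $\mathcal B$ can be selected only if some $\beta_{c'}(X)>0$. This requires $|X|>4n$, and then $\beta_c(X)>0$.
- $X$ meets $\mathcal B$, $X\cap\mathcal A\subsetneq\mathcal A_c$ and $\beta_c(X)>0$. Elements of $\mathcal A_c\setminus X$ have empirical gain $\mu+|X\cap\mathcal B|W/n$, while those of $\mathcal A\setminus\mathcal A_c$ have gain $\mu-|X\cap\mathcal B|W/n$.
- $X\cap\mathcal A=\mathcal A_c$. An element of $\mathcal B$ is still available because $|X|<10n$. Apart from a term common to all candidates, its gain is $W>\mu$, while the remaining elements of $\mathcal A$ gain at most $\mu$.

This proves the claim. It follows that $f(\hat X)\leqslant5n\mu=2.5\epsilon<4\alpha\epsilon=\alpha(f^*-\epsilon)$. ∎

A standard testing argument shows that the leading term of (5) cannot be improved.

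*Proposition 1:* Let $L\geqslant256K$, $m\geqslant100$ and $\delta\leqslant1/2$. Any algorithm that satisfies (3) on all instances obeying (1), and (2) with $\Delta=3\sigma/2$, needs $M=\Omega(m\lambda)$ samples, regardless of its running time. □

*Proof of Proposition 1.* Let $\mu:=5\epsilon/K\leqslant\sigma/2$. In both constructions below, $f(X)=\mu|X\cap O|$ for a set $O$ with $K$ elements, so success requires $|\hat X\cap O|>K/2$. Both satisfy the noise conditions, and in both the algorithm may see the samples themselves.

First let $F(X,z)=\sum_{i\in X}z_i$, where the $z_i\in\{\pm\sigma/2\}$ are independent, with mean $\mu$ for $i\in O$ and mean zero otherwise. Choose $O$ uniformly at random. Compare this model with the one in which all means are zero. The Kullback–Leibler divergence between them is at most $MK(2\mu/\sigma)^2=100MK/m$. When all means are zero, $\hat X$ is independent of $O$, so $|\hat X\cap O|>K/2$ has probability at most $2^K(K/L)^{K/2}\leqslant(K/L)^{3K/8}$. The data-processing inequality for this event gives
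$$\frac12\cdot\frac{3K}8\log\frac LK\leqslant\frac{100MK}m+\log2,$$
and therefore $M\geqslant m\log(L/K)/1600$.

Next take disjoint sets $O_1,O_2$ with $K$ elements each, and let
$$F(X,z)=\frac\mu2|X\cap(O_1\cup O_2)|+z\big(|X\cap O_1|-|X\cap O_2|\big),\qquad z\in\{\pm\sigma/2\}.$$
The two means $\mathrm Ez=\pm\mu/2$ correspond to $O=O_1$ and $O=O_2$, and no output succeeds for both. The divergence per sample is at most $3(\mu/\sigma)^2=75/m$. The Bretagnolle–Huber inequality [21] states that the two error probabilities of any test sum to at least $\frac12e^{-D}$, where $D$ is the total divergence. Hence $M\geqslant m\log(1/(4\delta))/75$. The two bounds together prove the result. ∎

Under the conditions of Proposition 1, Theorem 1 is thus optimal up to a constant if $m\geqslant\sqrt K\Lambda^{5/2}$. For noise bounded by $\Delta=3\sigma/2$, it is optimal for every $m\geqslant100$.

## V. Binary Detection

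Consider the setting of [8], with a binary state $\theta$ and measurements $y_1,\dots,y_L$ that are conditionally independent given $\theta$. Let $p_X:=\mathrm P(\theta=1\mid y_X)$, let $h$ be the binary entropy, and set
$$z:=(y_1,\dots,y_L),\qquad F(X,z):=h(p_\varnothing)-h(p_X).$$
Then $f(X)=I(\theta;y_X)$ is the criterion of [8] minus its value at $\varnothing$. It is monotone and submodular by [8, Lemma 1].

Condition (1) holds with $\sigma^2=16I_1$, where $I_1:=\max_\ell I(\theta;y_\ell)$. To see this, write $p=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, and let $v=\log\tan\varphi$. Then $|dh/d\varphi|=2|v|/\cosh v\leqslant2$. Moreover, $D_{\rm KL}(p'\|p)\geqslant-2\log\cos(\varphi'-\varphi)\geqslant(\varphi'-\varphi)^2$. It follows that
$$\mathrm E\big[(F(X\cup\{x\},z)-F(X,z))^2\big]\leqslant4\,\mathrm E\big[D_{\rm KL}(p_{X\cup\{x\}}\|p_X)\big]=4\big(f(X\cup\{x\})-f(X)\big)\leqslant4I_1,$$
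and the triangle inequality gives (1).

Let $J^*(X)$ be the optimal detection cost when the two types of error have weights $A\in(0,1)$ and $1-A$. For the uniform reference distribution, [8, Theorem 1] states that $\frac{h(A)}{A(1-A)}J^*(X)\leqslant h(p_\varnothing)-f(X)$. Theorem 1 therefore provides, from the number of samples in (5) with $m=16K^2I_1/\epsilon^2$, a set for which
$$\frac{h(A)}{A(1-A)}\,J^*(\hat X)\leqslant h(p_\varnothing)-\alpha(f^*-\epsilon)$$
with probability at least $1-\delta$. The lower bounds of Section IV concern general $F$, and we do not claim them for this special case.

## VI. Conclusions

We showed that a bound on the variance of single exchanges suffices to attain the greedy approximation ratio, up to an offset $\epsilon$, from $O(m\lambda)+\tilde O(1+(Km)^{1/3})$ samples. The leading term is optimal under the conditions of Proposition 1, while the empirical greedy algorithm can need order $Km$ samples. It remains open whether the term $(Km)^{1/3}$ is necessary when the noise is unbounded and $m$ is smaller than $\sqrt K$.
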